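\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Ke}{\mathcal{K}^{\rm e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\kd}{\mathbf{k}_{\rm d}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ttl}[1]{\mbox{}\textit{(#1):}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\upd}{upd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
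\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{Critical-Set Control Barrier Functions: Combinatorial Safety with Continuous Inputs Beyond Joint Compatibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies when a $p$-choose-$r$ safety requirement, or any nested monotone logic of $p$ constraints, can be enforced exactly with a continuous input. Combinatorial control barrier functions require one input that serves all constraints tied at the boundary of the safe set. We show that it is enough to serve each minimal subset of these constraints that completes the logic, with a different input for each subset. Under this condition, for control-affine systems with a closed convex input set, a safety filter with memory and $p$ barrier inequalities is always feasible, keeps the exact safe set invariant, and generates a continuous input. Its memory updates have a uniform dwell time on compact sets. If the constraints that vanish at each boundary point have linearly independent gradients, the condition is necessary and sufficient for robust control invariance, even when discontinuous inputs are allowed. Memory cannot be avoided in general: in a system of $p$ agents sharing an input budget, our filter works for every budget above $r$, while continuous state feedback needs a budget of at least $p$.
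\end{abstract}

\begin{IEEEkeywords}
Constrained control, Control barrier functions, Hybrid systems, Nonlinear systems
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{S}{afety} specifications often offer alternatives. A vehicle may occupy any of several certified regions, and a team of $p$ robots may need only $r$ members on station. Control barrier functions (CBFs) turn a single constraint into an inequality on the input, which a quadratic program (QP) enforces in real time~\cite{ames17}. When there are alternatives, the filter must also decide which constraints to enforce, and it must revise that decision without losing feasibility or making the input jump.

Boolean combinations of CBFs have been treated with nonsmooth min/max barriers~\cite{glotfelter17} and with their smooth approximations~\cite{molnar23}. Ong, Lee, Molnar, Panagou, and Ames~\cite{ong25} introduced combinatorial CBFs, which enforce $p$-choose-$r$ and nested requirements exactly through a continuous QP with $p$ inequalities. Their main theorem assumes that these inequalities are jointly strictly feasible, and they leave the characterization of feasibility open. The work~\cite{safespace} uses an auxiliary variable to reduce the assumption to the constraints whose values tie with the composite barrier. The all-components QP of~\cite{alyaseen24} similarly needs one input for all components that are active at a boundary point. Thus, at a corner of a union, these filters ask the system to be able to protect both sets at once, although the specification needs only one.

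Switching offers a way around this requirement, as in synergistic CBFs~\cite{marley21}. The closest precedent for our approach is due to Jiang and Clark~\cite{jiang26}, who keep a union invariant by switching among single-constraint QPs when a feasibility margin becomes small. Their conditions are sufficient ones, their switching thresholds are tied to a uniform margin that is verified beforehand, and the input may jump at each switch.

In this paper, we obtain exact safety and continuous inputs without joint compatibility. We require compatibility only within each \emph{critical set}, that is, each minimal set of vanishing constraints that completes the logic. For $p$-choose-$r$ requirements, at most $r$ constraints are ever tested together, and for unions only one. Our contributions are as follows. First, under this condition we construct a filter with memory that uses $p$ barrier inequalities, handles any monotone logic and any closed convex input set, and produces a continuous input for every choice of its parameters (Theorem~\ref{thm:main}). The hypothesis is strictly weaker than those of~\cite[Thms.~1 and~2]{ong25} and~\cite[Thm.~1]{safespace}. Second, when the constraints meet transversally, the condition is equivalent to robust control invariance (Theorem~\ref{thm:converse}). In that case the filter works whenever any controller works robustly. Third, we give a multi-agent system in which memory lowers the required actuation by a factor arbitrarily close to $p/r$ compared with every continuous state feedback (Proposition~\ref{prop:budget}).

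\section{Background}

\subsection{Logical safety constraints}
We study systems of the form\footnote{We write $[p]=\{1,\dots,p\}$. The vector $\one_S\in\R^p$ is the indicator of $S\subseteq[p]$, $\one=\one_{[p]}$, and $\supp\bw=\{k\mid w_k\neq0\}$. Norms are Euclidean, gradients are row vectors, $L_\bff h=\nabla h\,\bff$, and $L_\bg h=\nabla h\,\bg$. The operator $\max^r$ returns the $r$-th largest of its arguments. The class $\Ke$ consists of the continuous, strictly increasing $\alpha:\R\to\R$ with $\alpha(0)=0$.}
\begin{equation}\label{eq:sys}
\dot\bx=\bff(\bx)+\bg(\bx)\bu,\qquad \bx\in\R^n,\quad \bu\in\Uc,
\end{equation}
where $\bff$ and $\bg$ are continuous and $\Uc\subseteq\R^m$ is nonempty, closed, and convex. Solutions need not be unique. The \emph{primitives} $h_1,\dots,h_p:\R^n\to\R$ are continuously differentiable, and $\dot h_k(\bx,\bu)=L_\bff h_k(\bx)+L_\bg h_k(\bx)\bu$.

A monotone logic is a family $\Wc$ of subsets of $[p]$ that is closed under taking supersets, with $[p]\in\Wc$ and $\emptyset\notin\Wc$. We call its members \emph{sufficient}. The \emph{pivot} and the safe set are
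\begin{equation}\label{eq:pivot}
h(\bx)=\max_{S\in\Wc}\min_{k\in S}h_k(\bx),\qquad \Cc=\{\bx\mid h(\bx)\ge0\}.
\end{equation}
For every $c\in\R$,
\begin{equation}\label{eq:level}
h(\bx)\ge c\iff\{k\mid h_k(\bx)\ge c\}\in\Wc .
\end{equation}
The choice $\Wc=\{S\mid |S|\ge r\}$ gives the $p$-choose-$r$ pivot $h=\max^r\{h_k\}_{k=1}^p$. Since thresholding commutes with $\max^r$, every nested composition in~\cite{ong25} also has the form~\eqref{eq:pivot}. We never list $\Wc$. Testing whether $S\in\Wc$ takes one evaluation of the logic.

\subsection{Combinatorial control barrier functions}
\begin{definition}\ttl{Combinatorial CBF,~\cite{ong25}}\label{def:old}
The pivot $h$ is a \emph{combinatorial CBF} if, for some $\alpha\in\Ke$, every $\bx\in\Cc$ admits $\bu\in\Uc$ with
\begin{equation}\label{eq:old}
\dot h_k(\bx,\bu)>-\alpha\big(h(\bx)+|h_k(\bx)-h(\bx)|\big),\quad\forall k\in[p].
\end{equation}
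\end{definition}

For $\Uc=\R^m$, \cite[Thms.~1 and~2]{ong25} state that the QP built from~\eqref{eq:old} is then a continuous feedback under which $\Cc$ is forward invariant. The refinement~\cite[Thm.~1]{safespace} allows polytopic $\Uc$ and needs~\eqref{eq:old} only for those $k$ with $h_k(\bx)=h(\bx)$.

To compare hypotheses, let
\[
P(\bx)=\{k\mid h_k(\bx)>0\},\qquad Z(\bx)=\{k\mid h_k(\bx)=0\}.
\]
We call $T\subseteq Z(\bx)$ \emph{compatible at $\bx$} if some $\bu\in\Uc$ satisfies $\dot h_k(\bx,\bu)>0$ for all $k\in T$. The empty set is compatible. Both results above require the whole of $Z(\bx)$ to be compatible whenever $h(\bx)=0$.

\section{Critical-Set Control Barrier Functions}
At a given state, the constraints in $P(\bx)$ continue to hold for a short time under any bounded input. The controller only has to protect enough of $Z(\bx)$ to complete the logic.

\begin{definition}\ttl{Critical-Set CBF}\label{def:new}
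A set $T\subseteq Z(\bx)$ is \emph{critical} at $\bx\in\Cc$ if $P(\bx)\cup T\in\Wc$ and $P(\bx)\cup(T\setminus\{k\})\notin\Wc$ for all $k\in T$. The pivot $h$ is a \emph{critical-set CBF} for~\eqref{eq:sys} if, at each $\bx\in\Cc$, every critical set is compatible.
\end{definition}

If $h(\bx)>0$, only the empty set is critical, so the definition concerns only states with $h(\bx)=0$. It therefore follows from the hypothesis of either~\cite{ong25} or~\cite{safespace}. For $p$-choose-$r$ logic, the critical sets at such a state are the subsets of $Z(\bx)$ with exactly $r-|P(\bx)|$ elements.

\begin{example}\ttl{Ring of Tanks}\label{ex:ring}
Let $\dot x_k=-1+u_k-u_{k+1}$ with indices modulo $p$, $\Uc=\R^p$, and $h_k=x_k$. The available velocities are exactly those with $\sum_k\dot x_k=-p$. Any $p-1$ levels can rise together, so $\max^r\{h_k\}_{k=1}^p$ is a critical-set CBF for every $r<p$. However, $Z(\mathbf 0)=[p]$ is not compatible, so the theorems of~\cite{ong25,safespace} do not apply.\hfill$\bullet$
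\end{example}

In general, a filter cannot select one sufficient set and keep it forever. For $\dot x=1$, the pivot $\max\{\frac12+\sin x,\frac12-\sin x\}$ is positive and hence a critical-set CBF, yet each primitive becomes negative along every solution. Our filter therefore stores a sufficient set and revises it as the state moves. It has three components: a margin, an update rule, and a weighted QP. Switching on a margin follows~\cite{jiang26} and the hysteresis principle of~\cite{morse92}. The QP uses the optimal-decay variable of~\cite{zeng21,safespace}, and it activates constraints gradually, as is done for task transitions in~\cite{notomista20}. The new element is an update rule under which the old and new sets can always be enforced together.

Fix $\eps\in(0,1]$ and let $\Theta$ be the set of $(\theta,\bu)\in[0,\eps]\times\Uc$ with $\theta\|\bu\|\le1$. The \emph{margin} of $S\subseteq[p]$ is
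\begin{equation}\label{eq:margin}
\mu_S(\bx)=\sup_{(\theta,\bu)\in\Theta}\min\Big\{\theta,\ \min_{k\in S}\big(|h_k(\bx)|+\theta\dot h_k(\bx,\bu)\big)\Big\},
\end{equation}
where $\min\emptyset=+\infty$. This is a convex program in the variables $(\theta,\theta\bu)$. We measure changes in its data by the continuous pseudometric
\begin{multline*}
\rho(\bx,\by)=\max_{k\in[p]}\big\{|h_k(\bx)-h_k(\by)|+|L_\bff h_k(\bx)-L_\bff h_k(\by)|\\
+\|L_\bg h_k(\bx)-L_\bg h_k(\by)\|\big\}.
\end{multline*}

\begin{lemma}\ttl{Margin}\label{lem:margin}
For all $S\subseteq S'\subseteq[p]$ and $\bx,\by\in\R^n$:
\begin{enumerate}
\item[(a)] $0\le\mu_{S'}(\bx)\le\mu_S(\bx)\le\eps$;
\item[(b)] $|\mu_S(\bx)-\mu_S(\by)|\le\rho(\bx,\by)$;
\item[(c)] if $\mu_S(\bx)>c>0$, there are $\bar\bu\in\Uc$ and $\bar\omega>0$ with $\|\bar\bu\|\le1/c$ and $\dot h_k(\bx,\bar\bu)+\bar\omega|h_k(\bx)|>c$ for all $k\in S$;
\item[(d)] $\mu_S(\bx)>0$ if and only if $S\cap Z(\bx)$ is compatible at $\bx$.
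\end{enumerate}
\end{lemma}
\begin{proof}
Taking $\theta=0$ gives nonnegativity, and the rest of (a) is immediate. Since $\theta\le1$ and $\theta\|\bu\|\le1$, each term in~\eqref{eq:margin} changes by at most $\rho(\bx,\by)$ when $\bx$ is replaced by $\by$. This gives (b). For (c), choose $(\theta,\bar\bu)\in\Theta$ with objective above $c$. Then $c<\theta\le1$, and we divide by $\theta$ and set $\bar\omega=1/\theta$. The ``only if'' part of (d) follows from (c). Conversely, if $\bu$ shows that $S\cap Z(\bx)$ is compatible, then for small $\theta>0$ we have $(\theta,\bu)\in\Theta$ and all terms in~\eqref{eq:margin} are positive.
\end{proof}

The update $S^+=\upd(S,a,\bx)$ of a set $S$ with threshold $a\ge0$ has two stages.
\begin{itemize}
\item \emph{Admit:} form $A=S\cup\{k\mid h_k(\bx)\ge a\}$.
\item \emph{Prune:} scan $A$ in nondecreasing order of $h_k(\bx)$, with ties broken arbitrarily. Delete the scanned index whenever the set that remains is sufficient.
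\end{itemize}
We use it at states $\bx\in\Cc$ in two ways. An \emph{initial update} has $S=\emptyset$ and $a=0$. A \emph{regular update} has $S\in\Wc$, $S\subseteq P(\bx)\cup Z(\bx)$, and $a=\mu_S(\bx)$. In both cases $A$ and $S^+$ are sufficient subsets of $P(\bx)\cup Z(\bx)$. When a surviving index $k$ is scanned, all of $S^+$ and all indices of $A$ with larger values are still present. Hence
\begin{equation}\label{eq:prune}
(S^+\setminus\{k\})\cup\{l\in A\mid h_l(\bx)>h_k(\bx)\}\notin\Wc,\quad\forall k\in S^+.
\end{equation}

The next lemma is the core of the argument. It says that an update restores a uniform margin, however small the previous margin was.

\begin{lemma}\ttl{Margin Recovery}\label{lem:recover}
Let $K\subseteq\Cc$ be compact, and suppose that every critical set at every point of $K$ is compatible. There is $c_K>0$ such that every initial or regular update at any $\bx\in K$ gives $\mu_{S^+}(\bx)\ge c_K$.
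\end{lemma}
\begin{proof}
Otherwise there are updates at points $\bx^j\in K$, with thresholds $a^j\in[0,\eps]$, whose new margins tend to zero. Passing to a subsequence, we may assume that the sets $S$, $A$, and $S^+$ do not depend on $j$, that $\bx^j\to\bx\in K$, and that $a^j\to a$. By continuity, $S^+\subseteq P(\bx)\cup Z(\bx)$ and $\mu_{S^+}(\bx)=0$. By Lemma~\ref{lem:margin}(d), $T=S^+\cap Z(\bx)$ is not compatible at $\bx$.

Suppose $a>0$. Then the updates are regular and $\mu_S(\bx)=a$, so $S\cap Z(\bx)$ is compatible. Every $k\in A\setminus S$ has $h_k(\bx)\ge a>0$. Thus $T\subseteq S\cap Z(\bx)$ is compatible, a contradiction.

Suppose $a=0$. For large $j$, every $l\in P(\bx)$ satisfies $h_l(\bx^j)\ge a^j$, so $l\in A$. It also satisfies $h_l(\bx^j)>h_k(\bx^j)$ for all $k\in T$. By~\eqref{eq:prune} at $\bx^j$, we get $P(\bx)\cup(T\setminus\{k\})\notin\Wc$ for all $k\in T$. On the other hand, $P(\bx)\cup T$ contains $S^+$ and is therefore sufficient. Thus $T$ is critical at $\bx$, and hence compatible, which is again a contradiction.
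\end{proof}

Given a continuous desired controller $\kd:\R^n\to\R^m$, a gain $\gamma>0$, and weights $\bw\in[0,1]^p$, the input is computed from
\begin{align}\label{eq:qp}
&\argmin_{\bu\in\Uc,\ \omega\in\R}\ \|\bu-\kd(\bx)\|^2+(\omega-\gamma)^2\\
&\ \text{s.t.}\ \ w_k\big(\dot h_k(\bx,\bu)+\omega|h_k(\bx)|\big)+1-w_k\ge0,\quad\forall k\in[p].\nonumber
\end{align}
This is a convex program, and it is a QP when $\Uc$ is polyhedral. The $k$-th inequality is a barrier condition for $w_k=1$ and is void for $w_k=0$. The following is a standard consequence of Slater's condition, cf.~\cite{mestres25}.

\begin{lemma}\ttl{Continuity}\label{lem:qp}
Let $\Omega$ be the set of $(\bx,\bw)\in\R^n\times[0,1]^p$ with $\mu_{\supp\bw}(\bx)>0$. On $\Omega$, the $p$ inequalities in~\eqref{eq:qp} are strictly feasible, and the minimizer is unique and continuous in $(\bx,\bw)$.
\end{lemma}
\begin{proof}
Fix $(\bx,\bw)\in\Omega$. The pair $\bar\bz=(\bar\bu,\bar\omega)$ from Lemma~\ref{lem:margin}(c) satisfies all $p$ inequalities strictly. The minimizer exists and is unique, being a projection onto a nonempty closed convex set. Let $(\bx^j,\bw^j)\to(\bx,\bw)$ in $\Omega$. Since $\bar\bz$ is feasible for large $j$, the minimizers $\bz^j$ are bounded. Any limit point $\bz^*$ is feasible at $(\bx,\bw)$. If $\bz$ is feasible at $(\bx,\bw)$ and $\lambda\in(0,1)$, then $(1-\lambda)\bz+\lambda\bar\bz$ is strictly feasible there, and so it is feasible for large $j$. Its cost is therefore at least that of $\bz^*$. Letting $\lambda\to0$ shows that $\bz^*$ is the minimizer.
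\end{proof}

We can now define the filter. Given $\bx_0\in\Cc$, set $t_0=0$ and $S_{-1}=\upd(\emptyset,0,\bx_0)$. Phase $i\ge0$ begins at time $t_i$ and state $\bx_i=\bx(t_i)$ by computing
\begin{equation}\label{eq:update}
\begin{gathered}
a_i=\mu_{S_{i-1}}(\bx_i),\qquad S_i=\upd(S_{i-1},a_i,\bx_i),\\
\nu_i=\tfrac12\,\mu_{S_{i-1}\cup S_i}(\bx_i).
\end{gathered}
\end{equation}
During the phase, we apply the input from~\eqref{eq:qp} with
\begin{equation}\label{eq:weights}
\bw=(1-s)\one_{S_{i-1}}+s\one_{S_i},\quad s=\min\Big\{1,\frac{\rho(\bx,\bx_i)}{\nu_i}\Big\}.
\end{equation}
The phase ends at the first time $t_{i+1}$, if any, at which $s=1$.

\begin{theorem}\ttl{Safety with Continuous Inputs}\label{thm:main}
Let $h$ in~\eqref{eq:pivot} be a critical-set CBF for~\eqref{eq:sys}. Fix any $\gamma>0$, any $\eps\in(0,1]$, and any continuous $\kd$. Then the closed loop under~\eqref{eq:qp}--\eqref{eq:weights} has a solution from every $\bx_0\in\Cc$. Every maximal solution, with interval of existence $[0,t^*)$, has the following properties.
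\begin{enumerate}
\item[(i)] The inequalities in~\eqref{eq:qp} are strictly feasible at all times, $t\mapsto\bu(t)$ is continuous, and $\bx(t)\in\Cc$ for all $t\in[0,t^*)$.
\item[(ii)] For each compact $K\subseteq\Cc$, there are a positive lower bound on $t_{i+1}-t_i$, a bound on $\|\bu\|$, and a modulus of continuity for $\bu$ that hold for all solutions starting in $K$, for as long as they stay in $K$. Moreover, $t^*=\infty$ unless $\bx$ is unbounded on $[0,t^*)$.
\item[(iii)] $\bu(t)=\kd(\bx)$ whenever $\bx=\bx(t)$ satisfies $\kd(\bx)\in\Uc$ and $\dot h_k(\bx,\kd(\bx))\ge-\gamma|h_k(\bx)|$ for every $k$ with $h_k(\bx)\ge h(\bx)-3\eps$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) We show by induction that each phase begins with
\begin{equation}\label{eq:induct}
S_{i-1}\in\Wc,\quad S_{i-1}\subseteq P(\bx_i)\cup Z(\bx_i),\quad a_i>0.
\end{equation}
For $i=0$, this follows from Lemma~\ref{lem:recover} with $K=\{\bx_0\}$. Assume~\eqref{eq:induct}, so that the update in~\eqref{eq:update} is regular. Each $k\in S_i\setminus S_{i-1}$ has $h_k(\bx_i)\ge a_i>0$. Hence
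\[
(S_{i-1}\cup S_i)\cap Z(\bx_i)=S_{i-1}\cap Z(\bx_i),
\]
and Lemma~\ref{lem:margin}(a),(d) gives
\begin{equation}\label{eq:nu}
0<2\nu_i\le\min\{a_i,\mu_{S_i}(\bx_i)\}\le\eps .
\end{equation}
By Lemma~\ref{lem:margin}(b), $\mu_{S_{i-1}\cup S_i}>0$ on the open set $\{\bx\mid\rho(\bx,\bx_i)<2\nu_i\}$. By Lemma~\ref{lem:qp}, the feedback of phase $i$ is continuous there. This open set contains the closed set $\{\bx\mid\rho(\bx,\bx_i)\le\nu_i\}$. By Peano's existence and continuation theorems, solutions exist, and each maximal one either completes the phase, remains in it for all time, or becomes unbounded in finite time.

We claim that $h_k(\bx(t))\ge0$ throughout the phase for all $k\in S_i$. If $k\notin S_{i-1}$, then $h_k(\bx(t))\ge a_i-\nu_i>0$. If $k\in S_{i-1}$, then $w_k=1$, so $y(t)=h_k(\bx(t))$ satisfies $y(t_i)\ge0$ and $\dot y\ge-\omega(t)|y|$ with $\omega$ continuous. If $y$ became negative, there would be $t'<t''$ with $y(t')=0$ and $y<0$ on $(t',t'']$. On that interval $y(t)\exp(-\int_{t'}^t\omega)$ is nondecreasing, which is impossible. This proves the claim. Since $S_i\in\Wc$, the state stays in $\Cc$.

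If the phase ends, then Lemma~\ref{lem:margin}(b) and~\eqref{eq:nu} give
\begin{equation}\label{eq:half}
a_{i+1}\ge\mu_{S_i}(\bx_i)-\nu_i\ge\tfrac12\mu_{S_i}(\bx_i)>0,
\end{equation}
which completes the induction. The weights equal $\one_{S_i}$ both at the end of phase $i$ and at the start of phase $i+1$. Thus $(\bx(t),\bw(t))$ is a continuous path in $\Omega$, and Lemma~\ref{lem:qp} gives the remaining claims in (i).

(ii) Consider a solution that has stayed in $K$ since time zero. Lemma~\ref{lem:recover} gives $a_0\ge c_K$ and, with~\eqref{eq:half}, $a_i\ge c_K/2$ for all phases begun so far. For $S,S'\subseteq[p]$, the set
\[
\{\bx\in K\mid\mu_S(\bx)\ge\tfrac{c_K}{2},\ h_k(\bx)\ge\tfrac{c_K}{2}\ \ \forall k\in S'\setminus S\}
\]
is compact, and the continuous function $\mu_{S\cup S'}$ is positive on it by Lemma~\ref{lem:margin}(d). There are finitely many pairs $(S,S')$, and $\bx_i$ belongs to the set for $(S_{i-1},S_i)$. Therefore $\nu_i\ge\nu$ for some $\nu>0$ that is independent of $i$ and of the solution.

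During phase $i$ we have $\mu_{S_{i-1}\cup S_i}(\bx(t))\ge\nu_i\ge\nu$. So $(\bx(t),\bw(t))$ lies in the compact subset
\[
\bigcup_{S\subseteq[p]}\{(\bx,\bw)\in K\times[0,1]^p\mid\mu_S(\bx)\ge\nu,\ \supp\bw\subseteq S\}
\]
of $\Omega$, on which the minimizer of~\eqref{eq:qp} is bounded and uniformly continuous. This bounds $\bu$ and $\dot\bx$. By uniform continuity of $\rho$ on $K\times K$, there is a nondecreasing function $\varpi$, independent of the solution, with $\varpi(0^+)=0$ and $\rho(\bx(t),\bx(t'))\le\varpi(|t-t'|)$. A completed phase has $\varpi(t_{i+1}-t_i)\ge\nu$, so its length is at least some fixed $\tau>0$. Within a phase, $|w_k(t)-w_k(t')|\le\varpi(|t-t'|)/\nu$, and an interval shorter than $\tau$ meets at most two phases. Hence $\bw$, and with it $\bu$, has a uniform modulus of continuity.

Suppose now that $t^*<\infty$ and $\bx$ is bounded. Taking $K$ to be the closure of the trajectory shows that there are finitely many phases. The last of them then fits none of the three alternatives found in (i), a contradiction.

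(iii) Put $\bx_{-1}=\bx_0$ and $a_{-1}=0$. We first show that
\begin{equation}\label{eq:near}
h_k(\bx_j)\ge h(\bx_j)-\eps,\qquad\forall k\in S_j .
\end{equation}
If $h(\bx_j)<a_j$, this holds because $h_k(\bx_j)\ge0$ and $a_j\le\eps$. Otherwise, the update admits all of $\{l\mid h_l(\bx_j)\ge h(\bx_j)\}$, which is sufficient by~\eqref{eq:level}. Then~\eqref{eq:prune} excludes any $k\in S_j$ with $h_k(\bx_j)<h(\bx_j)$.

If $w_k(t)>0$ in phase $i$, then $k\in S_j$ for some $j\in\{i-1,i\}$, and $\rho(\bx(t),\bx_j)\le\eps$ by~\eqref{eq:nu}. Both $h_k$ and $h$ are $1$-Lipschitz with respect to $\rho$, so~\eqref{eq:near} gives $h_k(\bx(t))\ge h(\bx(t))-3\eps$. Under the assumption of (iii), the pair $(\kd(\bx),\gamma)$ is therefore feasible in~\eqref{eq:qp}, and it has zero cost.
\end{proof}

Theorem~\ref{thm:main} keeps three features of~\cite{ong25}: the exact safe set, $p$ barrier inequalities, and a continuous input. Unlike the controller there, ours is not a function of the state alone, and Section~\ref{sec:converse} shows that this is unavoidable. Each update in~\eqref{eq:update} costs one sort, at most $p$ evaluations of the logic, and two instances of~\eqref{eq:margin}. The filter never enumerates critical sets and does not need to know $c_K$. By (iii), any nominal trajectory on a compact time interval, with admissible inputs and $h>0$, passes through unchanged when $\eps$ is small and $\gamma$ is large.

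A decay rate can also be prescribed. This recovers the integrated form of the bound $\dot h\ge-\alpha(h)$ from~\cite{ong25}, under a hypothesis that~\eqref{eq:old} implies.

\begin{corollary}\ttl{Prescribed Decay}
Let $\alpha\in\Ke$. Suppose that for each $\bx\in\Cc$, and each $T$ that is critical at $\bx$ for the shifted primitives $h_k(\cdot)-h(\bx)$, some $\bu\in\Uc$ satisfies $\dot h_k(\bx,\bu)>-\alpha(h(\bx))$ for all $k\in T$. For $\bx_0\in\Cc$, append the state $\dot\beta=-\alpha(\beta)$ with $\beta(0)=h(\bx_0)$, and apply the filter to the primitives $h_k(\bx)-\beta$. Then the filter is feasible, its input is continuous, solutions exist for all time unless they escape to infinity, and $h(\bx(t))\ge\beta(t)\ge0$.
\end{corollary}
\begin{proof}
The sign of $\alpha$ keeps $\beta(t)$ in $[0,h(\bx_0)]$. At a point with $h(\bx)\ge\beta\ge0$, a nonempty critical set of the augmented system requires $\beta=h(\bx)$. It is then compatible by assumption, because the derivative of $h_k-\beta$ is $\dot h_k+\alpha(\beta)$. For a given solution, the proof of Theorem~\ref{thm:main} needs compatibility only on the closure of its trajectory, so that proof applies.
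\end{proof}

\section{Necessary Conditions for Safety}\label{sec:converse}
We next ask whether some other controller could succeed where Definition~\ref{def:new} fails. The following notion is deliberately weak: the input may be discontinuous, it may depend on the disturbance, and it only has to work for a short time.

\begin{definition}\ttl{Robust Control Invariance}\label{def:robust}
The set $\Cc$ is \emph{robustly control invariant} if each compact $K\subseteq\Cc$ has constants $\eta,R>0$ with the following property. For every $\bx_0\in K$ and every constant $\bd\in\R^n$ with $\|\bd\|\le\eta$, the system $\dot\bx=\bff(\bx)+\bg(\bx)\bu+\bd$ has a solution from $\bx_0$ that stays in $\Cc$ for a positive time, under a measurable input with $\bu(t)\in\Uc$ and $\|\bu(t)\|\le R$.
\end{definition}

We call the primitives \emph{transversal} if the gradients $\nabla h_k(\bx)$, $k\in Z(\bx)$, are linearly independent whenever $h(\bx)=0$. This is a generic property. If the primitives are $C^n$, then Sard's theorem, applied to each subfamily, shows that the functions $h_k-c_k$ are transversal for almost every $(c_1,\dots,c_p)$.

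\begin{theorem}\ttl{Converse}\label{thm:converse}
Consider~\eqref{eq:sys} and~\eqref{eq:pivot} with transversal primitives.
\begin{enumerate}
\item[(i)] The set $\Cc$ is robustly control invariant if and only if $h$ is a critical-set CBF.
\item[(ii)] Let $\bk:\Cc\to\Uc$ be continuous, and suppose that from each point of $\Cc$ some closed-loop solution stays in $\Cc$ for a positive time. Then $\dot h_k(\bx,\bk(\bx))\ge0$ for every $\bx\in\Cc$ and every $k$ in the union of the critical sets at $\bx$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $h$ be a critical-set CBF and let $K\subseteq\Cc$ be compact. For $\bx_0\in K$, Lemmas~\ref{lem:recover} and~\ref{lem:margin}(c) give a sufficient set $S\subseteq P(\bx_0)\cup Z(\bx_0)$ and $\bar\bu\in\Uc$ with $\|\bar\bu\|\le2/c_K$ and $\dot h_k(\bx_0,\bar\bu)>c_K/2$ for $k\in S\cap Z(\bx_0)$. Choose $\eta>0$ with $\eta\|\nabla h_k\|\le c_K/2$ on $K$ for all $k$. For $\|\bd\|\le\eta$, the constant input $\bar\bu$ keeps $h_k\ge0$ for all $k\in S$ for a positive time. This proves the ``if'' part of (i).

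For the other claims, we apply the necessity part of Nagumo's condition~\cite{aubin91} at nearby points where a given critical set is the only option. Let $T\neq\emptyset$ be critical at $\bx$, so that $h(\bx)=0$. The map $(h_k)_{k\in Z(\bx)}$ is a submersion at $\bx$. Hence there are $\bx^j\to\bx$ with $h_k(\bx^j)=0$ for $k\in T$ and $h_k(\bx^j)<0$ for $k\in Z(\bx)\setminus T$. After discarding finitely many terms, we have $P(\bx^j)=P(\bx)$ and $Z(\bx^j)=T$, so $\bx^j\in\Cc$. Since $T$ is critical, for all $\by$ near $\bx^j$,
\begin{equation}\label{eq:local}
\by\in\Cc\iff h_k(\by)\ge0\quad\forall k\in T.
\end{equation}
In the setting of (ii), differentiating along a solution that stays in $\Cc$ gives $\dot h_k(\bx^j,\bk(\bx^j))\ge0$ for $k\in T$. Letting $j\to\infty$ proves (ii).

Finally, let $\Cc$ be robustly control invariant, and take $\eta,R$ for the compact set $\{\bx,\bx^1,\bx^2,\dots\}$. By transversality, there are $\sigma>0$ and $\bd$ with $\|\bd\|\le\eta$ and $\nabla h_k(\bx)\bd=-\sigma$ for all $k\in T$. The solution from $\bx^j$ in Definition~\ref{def:robust} satisfies
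\[
\bx(t)=\bx^j+t\big(\bff(\bx^j)+\bg(\bx^j)\bar\bu(t)+\bd\big)+o(t),
\]
where $\bar\bu(t)$ is the mean of its input over $[0,t]$. This mean lies in the compact convex set $\Uc_R=\{\bu\in\Uc\mid\|\bu\|\le R\}$, so it has a limit point $\bu^j\in\Uc_R$ as $t\downarrow0$. By~\eqref{eq:local},
\[
\dot h_k(\bx^j,\bu^j)+\nabla h_k(\bx^j)\bd\ge0,\qquad\forall k\in T.
\]
Any limit point $\bu\in\Uc_R$ of the $\bu^j$ then has $\dot h_k(\bx,\bu)\ge\sigma$ for all $k\in T$. Thus $T$ is compatible.
\end{proof}

For transversal primitives, Theorems~\ref{thm:main} and~\ref{thm:converse} show that whenever $\Cc$ can be kept safe robustly by any means, the filter~\eqref{eq:qp}--\eqref{eq:weights} keeps the nominal system safe with a continuous input. This includes the transversal unions certified by~\cite[Thm.~2]{jiang26}, since the uniform margin and compact input set assumed there imply Definition~\ref{def:robust}.

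Part (ii) explains the role of memory. For $p$-choose-$r$ logic and $h(\bx)=0$, the critical sets cover $Z(\bx)$. A continuous state feedback must therefore serve all of $Z(\bx)$ at once, which is the boundary condition of~\cite{ong25,safespace} up to strictness. In particular, no continuous state feedback is safe in Example~\ref{ex:ring}.

\begin{remark}[Role of the Assumptions]
Control invariance without robustness does not guarantee a continuous input, even for $p=1$, cf.~\cite{alyaseen23}. Take $\dot x_1=1$, $\dot x_2=-|x_1|+x_1u$, $\Uc=[-1,1]$, and $h=x_2$. The input $u=\operatorname{sign}x_1$ keeps $h$ constant, and from $(-1,0)$ it is the only safe input up to null sets. Transversality cannot simply be removed from Theorem~\ref{thm:converse} either. For $\dot x=1$ and $h=\max\{x,-x\}$ we have $\Cc=\R$, but the set $\{2\}$ is critical and incompatible at the origin. Theorem~\ref{thm:main} does not use transversality.\hfill$\bullet$
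\end{remark}

\section{Multi-Agent Example}
We quantify the gain on $p$ agents that consume a resource at unit rate and share a supply of capacity $B>0$:
\begin{equation}\label{eq:budget}
\dot x_k=-1+u_k,\quad\Uc=\Big\{\bu\in\R_{\ge0}^p\ \Big|\ \sum_{k}u_k\le B\Big\}.
\end{equation}
At least $r$ agents must have a nonnegative level, so $h=\max^r\{x_k\}_{k=1}^p$, where $1\le r<p$. Theorem~\ref{thm:converse}(ii) shows that, for $B<p$, continuous feedback fails near the origin. One might hope to repair this by giving up part of the safe set. A topological argument rules this out; see~\cite{kvalheim,desa26} for other topological obstructions to safety.

\begin{proposition}\ttl{Actuation Gap}\label{prop:budget}
Consider~\eqref{eq:budget}.
\begin{enumerate}
\item[(i)] If $B>r$, the filter~\eqref{eq:qp}--\eqref{eq:weights} keeps every solution that starts in $\Cc$ inside $\Cc$ for all $t\ge0$, with a continuous input.
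\item[(ii)] If $B<p$, then for every $c>0$ and every continuous feedback $\bk:[0,\infty)\times\R^p\to\Uc$, some closed-loop solution has $h(\bx(0))=c$ and $h(\bx(\bar t))\le-c$, where $\bar t=2pc/(p-B)$.
\end{enumerate}
\end{proposition}
\begin{proof}
A critical set has at most $r$ elements, and giving each of them $u_k=B/r>1$ shows that it is compatible. Velocities are bounded, so (i) follows from Theorem~\ref{thm:main}.

For (ii), let $q=p-r+1$. Partition $[p]$ into $G_j=\{j\}$ for $j<q$ and $G_q=\{q,\dots,p\}$. Let $\Ec$ be the set of functions $\be:[0,\bar t]\to\R^p$ with $\be(0)=\mathbf 0$ whose difference quotients all lie in $\Uc-\one$. It is nonempty and convex, and it is compact in the uniform norm by the Arzel\`a--Ascoli theorem. For $\be\in\Ec$, put
\[
b_j=\sum_{k\in G_j}\big(2c+e_k(\bar t)\big),\qquad b=\min_{j\in[q]}b_j.
\]
Then $qb\le\sum_jb_j\le2pc-(p-B)\bar t=0$. Define $\bxi(\be)\in\R^p$ by $\xi_j=c+b-b_j$ for $j\le q$ and $\xi_k=c$ for $k>q$. All entries are at most $c$, and at least $p-q+1=r$ of them equal $c$. Hence $h(\bxi(\be))=c$.

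The map that sends $\be$ to the function
\[
t\mapsto\int_0^t\big(\bk(s,\bxi(\be)+\be(s))-\one\big)\,ds
\]
is continuous from $\Ec$ to itself. By Schauder's theorem it has a fixed point $\be$, and $\bx(t)=\bxi(\be)+\be(t)$ is a closed-loop solution with $h(\bx(0))=c$. For each $j\in[q]$,
\[
\sum_{k\in G_j}\big(x_k(\bar t)+c\big)=b_j+(b-b_j)=b\le0.
\]
Each of the $q$ groups thus contains an agent with $x_k(\bar t)\le-c$. At most $r-1$ levels exceed $-c$, so $h(\bx(\bar t))\le-c$.
\end{proof}

For instance, keeping four of eleven agents supplied requires only $B>4$ with our filter, and $B\ge11$ with continuous state feedback. The lower bound persists if $\Cc$ is replaced by any subset that contains $\{h\ge c\}$ for some $c>0$. It therefore also applies to smooth inner approximations whose barrier differs from $h$ by a bounded amount.

\begin{remark}[Verification and Enforcement]
Deciding whether Definition~\ref{def:new} holds is coNP-hard, already for a variant of~\eqref{eq:budget}. Given a graph on $[p]$ without isolated vertices, assign an input $u_e\ge0$ to each edge, require $\sum_eu_e\le r-\frac12$, and let $\dot x_k=-1+\sum_{e\ni k}u_e$. An independent set of size $r$ is critical at the origin, and it is incompatible because its velocities sum to at most $-\frac12$. Any other set of at most $r$ vertices is covered by at most $r-1$ edges, and setting $u_e=1+\frac1{2r}$ on those edges and zero elsewhere makes its levels rise. Thus $h$ is a critical-set CBF exactly when the graph has no independent set of size $r$. The filter avoids this difficulty because it examines only the sets that pruning produces.\hfill$\bullet$
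\end{remark}

\section{Conclusion}
We have shown that compatibility within each critical set is enough to enforce a monotone logical safety requirement exactly, using $p$ barrier inequalities, a continuous input, and a filter with memory. For transversal constraints, this condition characterizes robust control invariance, which answers the feasibility question of~\cite{ong25} in that setting. Continuous state feedback cannot reach the same threshold in general. The construction admits a constraint only when its value is at least the current feasibility margin, and it then discards redundant constraints from the smallest upward. Extensions to matrix-valued constraints and to sampled implementations remain open.

\end{document}
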